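# Key Lifetime: Noise-Robust Watermarks from Quantum Random Oracles Are Statistically Detectable

Claude

*Autonomous unpublished manuscript*

## Abstract

A lossless latent watermark should keep one key, survive noise, and leave any number of generated latents looking Gaussian. Recent encryption-free designs ask whether this is possible without the structured assumptions behind pseudorandom codes. We show that secret randomness and ideal hash functions do not suffice, even for quantum algorithms. Consider a scheme with a random oracle and an $\ell$-bit classical key. Key generation makes $T_0$ quantum queries, extraction makes $T$, and the embedder is unrestricted. Suppose that the watermark survives Gaussian noise at a constant signal-to-noise ratio $\gamma$ in dimension $n$. Then, for every $\gamma'>\gamma$, a test that never queries the oracle detects it from $O(\ell+T_0+T^{5+4\gamma'}n^{1+2\gamma'})$ latents. The test need not be efficient. The same bound holds for binary codewords, so pseudorandom codes for constant noise have no fully black-box quantum construction from one-way functions. Earlier separations required classical queries. A cipher-free scheme shows that the Gaussian bound is nearly tight: for $T=\sqrt n$, the best lifetime is $n^{4\gamma+O(1)}$. For stateless embedders with $n^{o(1)}$ classical queries and $T$ a fixed power of $n$, it is exactly $T^{2(1+\gamma)+o(1)}$.

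## 1 Introduction

Latent watermarks trace generated images by replacing the Gaussian input of a diffusion model with a keyed sample. A deployed system produces many images under one key. Its latents must therefore look Gaussian jointly, and not merely one at a time.

Existing methods pay for this in different ways. Gaussian Shading (Yang et al., 2024) needs a fresh key or nonce for every image. The PRC watermark (Gunn et al., 2025) keeps one key but relies on the hardness of a decoding problem. Spherical Watermark (Hu et al., 2026) aims to avoid both costs. It hides a code behind a fixed secret rotation, proves that three moments match the prior, and extracts very quickly. This raises a general question: *how many images can an encryption-free key protect, when extraction is cheap and tolerates noise?*

A short key is exhausted after polynomially many images, by counting entropy. The substantive case is an exponentially long random table of which the extractor reads only a little. An ideal hash function or stream cipher supplies exactly this. Without noise, such a table lasts for exponentially many images, since each image can carry a nonce and a tag. With constant noise, it lasts for only polynomially many if both parties make polynomially many classical queries (Garg et al., 2025; Döttling et al., 2025).

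That result leaves two ways out. An embedder might use far more of the table than the extractor does. Alternatively, the parties might query the table in superposition, which can yield exponential advantages even for a random oracle (Yamakawa & Zhandry, 2024). In both cases there is no short list of common queries to analyze.

We close both routes. Our contributions are as follows. 1) We bound the key lifetime in terms of the dimension, the key length, and the quantum queries of key generation and extraction. The embedder may be stateful and may read the entire table. 2) We deduce a quantum black-box separation between one-way functions and noise-robust pseudorandom codes with classical keys and codewords. 3) We give a cipher-free Gaussian scheme that nearly matches the bound, and we determine the exact exponent for stateless embedders that make few classical queries.

## 2 Related Works

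Christ & Gunn (2024) introduced pseudorandom codes (PRCs). Ghentiyala & Guruswami (2025) observed that nonces and pseudorandom tags give PRCs for every vanishing noise rate. Garg et al. (2025) and Döttling et al. (2025) proved black-box separations for constant noise, and these are the closest earlier results. From them we take the use of hypercontractivity to spread out the decoder's queries. From Garg et al. we also take the idea of sampling its frequent queries. Wang et al. (2026) study edit channels in a classical black-box model. Hsieh & Yamada (2026) construct codes for quantum states, which lie outside our model.

One approach to quantum oracle separations is to simulate quantum queries classically (Aaronson & Ambainis, 2014). Cakan et al. (2026) use a strong simulation theorem to rule out public-key encryption from quantum random oracles. Our proof uses no simulation theorem. It combines the hybrid bound of Bennett et al. (1997) with a transport inequality; a related use of concentration appears in Blanc et al. (2026). The inequality is modeled on Marton (1996), and its derivation from entropy decay follows the idea of Otto & Villani (2000). The new ingredient is a way to obtain it after conditioning on the output of a quantum algorithm, when the table is no longer a product distribution.

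Our matching scheme uses cross-polytope hashing (Andoni et al., 2015). Its exponent comes from the near-neighbor trade-off curve of Andoni et al. (2017).

## 3 Method

### 3.1 Problem Formulation

Let $\mu=\mathcal N(0,I_n)$ be the latent prior. For $0<\rho<1$, the channel $N_\rho$ maps $x$ to $\rho x+\sqrt{1-\rho^2}\,e$, where $e\sim\mu$. Up to scaling, this is additive white Gaussian noise with signal-to-noise ratio

$$\gamma=\frac{\rho^2}{1-\rho^2}.$$

In the *binary case*, $\mu$ is uniform on $\{\pm1\}^n$ and $N_\rho$ flips each bit with probability $(1-\rho)/2$. We also write $N_\rho$ for the averaging operator of the channel. Logarithms are natural unless marked.

**Schemes.** The random oracle is a uniform table $K\in\{0,1\}^M$, where $M$ is finite but arbitrarily large. A quantum query maps $|q,b\rangle$ to $(-1)^{bK_q}|q,b\rangle$. A scheme has three parts.

- *Build* makes at most $T_0$ quantum queries and outputs a secret signature $S\in\{0,1\}^\ell$.
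- *Embed* is an arbitrary random process that produces latents $X_1,\dots,X_Q$ from $(K,S)$.
- *Extract* receives $S$ and a vector $y$, makes $T\ge1$ quantum queries, and accepts with probability $g(y,S,K)$.

Running time is unrestricted, and all probabilities include the choice of $K$.

**Traceability.** Let TPR be the probability of accepting $N_\rho(X_i)$ for a uniform index $i$. Let FPR be the probability of accepting an independent sample from $\mu$. Put $\mathrm{Adv}=\mathrm{TPR}-\mathrm{FPR}$. A multi-bit scheme fits this definition if we fix a message and accept when that message is decoded.

**Undetectability.** Put

$$\mathrm{Det}=d_{\mathrm{TV}}\big(\mathrm{Law}(X_1,\dots,X_Q),\ \mu^{\otimes Q}\big).$$

This is the best advantage of a test that sees the latents and has no access to $K$ or $S$.

### 3.2 Methodological Design

We move the true table to one that is almost independent of a given latent, along a path that the extractor cannot notice.

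**Preprocessing.** Fix $\alpha\in(\rho,1)$ and put $a=\rho/\alpha$. Couple the latents to a tuple $(X_i^\circ)\sim\mu^{\otimes Q}$ that equals $(X_i)$ with probability $1-\mathrm{Det}$, keeping the law of $(K,S)$. Permute this tuple uniformly, and pass each entry through $N_\alpha$. Call the result $W=(V_1,\dots,V_Q)$, and write $V=V_1$.

The $V_i$ are independent with law $\mu$. By data processing,

$$I(V;K,S)\le J,\qquad I(W;K,S)\le QJ,\qquad J:=n\max\Big\{1,\tfrac12\log\tfrac1{1-\alpha^2}\Big\}.\tag{1}$$

Let $h=N_a g$, with the operator acting on the first argument. Since $N_aN_\alpha=N_\rho$,

$$\mathbb E\,h(V,S,K)\ge \mathrm{TPR}-\mathrm{Det}.\tag{2}$$

**Query Sampling.** Run Extract on $(y,S)$ with table $k$, and measure the address of a uniformly chosen one of its $T$ queries. Let $b_q(y,S,k)$ be the probability of seeing $q$. Define

$$p_q=\mathbb E_{y\sim\mu}\,b_q,\qquad \bar b_q=\min\{1,T^2b_q\},\qquad w_q=N_a\bar b_q.$$

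Using fresh randomness, draw a list $H$ of $R$ independent addresses from $p(S,K)$, and record

$$Z=(S,H,K_H).$$

Let $\pi_z$ be the law of $K$ given $Z=z$. In general it is not a product measure.

**Key Relaxation.** Start at $K^{(0)}=K$. At rate one for each $q$, resample coordinate $q$ from its conditional law under $\pi_Z$, given the other coordinates. Call the state at time $t$ $K^{(t)}$. The pair $(K^{(t)},Z)$ always has the law of $(K,Z)$, and cells in $H$ never change.

**Transport.** The relaxation changes far too many cells to go unnoticed. We therefore replace it by a second process with the same marginals, which carries only the net flow of probability along each edge of the cube.

### 3.3 Theoretical Analysis

All proofs are in the Appendix. Our main result is the following.

**Theorem 3.1 (Key lifetime).** *Fix $\rho\in(0,1)$ and $\gamma'>\gamma$. There is a constant $C=C(\rho,\gamma')$ such that, in both the Gaussian and the binary case, the following holds for every scheme and every $\delta\in(0,1/2)$. If*

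$$Q\ \ge\ C\delta^{-2}\Big(\ell+T_0+T^{5+4\gamma'}(n/\delta^5)^{1+2\gamma'}\Big),$$

*then $\mathrm{Det}\ge\mathrm{Adv}-5\delta$.*

Thus an outsider eventually detects the watermark about as well as its owner detects it in one noisy image.

The proof uses four lemmas. Write $k^q$ for $k$ with bit $q$ flipped, $K_{-q}$ for the other bits of $K$, and $\Delta(k,k')$ for the set of cells where two tables differ. The first lemma says that, on a fresh latent, the extractor is insensitive to any small set of cells outside $H$.

**Lemma 3.2.** *For all $x,S,k,k'$,*

$$|h(x,S,k)-h(x,S,k')|\le2\Big(\sum_{q\in\Delta(k,k')}w_q(x,S,k')\Big)^{1/2}.\tag{3}$$

*Moreover, let $\kappa=(1-a^2)/(1+a^2)$. If $X\sim\mu$ is independent of $(K,Z)$, then*

$$\mathbb E\sum_{q\notin H}w_q(X,S,K)^2\le T^{2+2\kappa}R^{-\kappa}.\tag{4}$$

Next, we bound an erasure version of mutual information, in the sense of Verdú & Weissman (2008).

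**Lemma 3.3.** *$\mathcal E:=\sum_q I(Z;K_q\mid K_{-q})\le4(T_0+RT)$.*

The relaxation need not mix quickly, or at all. Nevertheless, it quickly forgets each latent, because what it remembers is shared among $Q$ independent latents.

**Lemma 3.4.** *For all $t\ge0$, $\ I(V;K^{(t)},Z)\le e^{-t}J+(\ell+\mathcal E)/Q$.*

The last lemma bounds the cost of transport. Its weights are evaluated at the relaxed table, where (4) is available.

**Lemma 3.5.** *For each $t>0$ there is a table $K'$, coupled with $(V,Z,K)$, such that $(V,Z,K')$ has the law of $(V,Z,K^{(t)})$ and $K'_H=K_H$. For every $\lambda>0$ and all functions $\omega_q(V,Z,K')\in[0,\lambda]$,*

$$\mathbb E\sum_{q\in\Delta(K,K')}\omega_q\ \le\ \frac{t}{4\lambda}\,\mathbb E\sum_q\omega_q^2+\frac{\lambda J}{\log2}.\tag{5}$$

Theorem 3.1 gives the following separation.

**Corollary 3.6.** *Fix $\rho\in(0,1)$. Suppose that $n,\ell,T_0,T$ are polynomial in the security parameter and that $\mathrm{Adv}=1-o(1)$. Then polynomially many outputs satisfy $\mathrm{Det}=1-o(1)$. Consequently, binary PRCs for constant bit-flip noise, with classical keys and codewords, have no fully black-box construction from one-way functions. This holds even when the construction and the reduction make quantum queries.*

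The remaining two results describe how tight the bound is.

**Theorem 3.7 (Matching scheme).** *In the Gaussian case, fix $\rho\in(0,1)$, $\tau>0$ and*

$$0<\nu<(1+\gamma)\big(\sqrt{2\tau}+\rho\big)^2.$$

*For large $n$ there is a polynomial-time scheme with $\ell=T_0=0$, a table of polynomial size, a stateless classical embedder, and $T\le n^\tau$. It has $Q\ge n^\nu$, $\mathrm{Det}\le1/n$, $\mathrm{TPR}=1-o(1)$ and $\mathrm{FPR}=n^{-\omega(1)}$. If $\nu<2\tau(1+\gamma)$, the embedder needs only polylogarithmically many queries.*

**Theorem 3.8 (Embedders with few queries).** *Fix $\rho\in(0,1)$, $\gamma'>\gamma$ and $\delta\in(0,1)$. There are constants $c,C$ with the following property. Suppose that $\ell=T_0=0$ and that the latents come from independent runs of an embedder making at most $E\ge1$ classical queries. If $Q\ge CE^cT^{2(1+\gamma')}$, then $\mathrm{Det}\ge\mathrm{Adv}-\delta$.*

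## 4 Performance Analysis

Take $T=n^\tau$ and $\ell=T_0=0$ in the Gaussian case. Consider the largest $Q$ attainable with $\mathrm{Adv}\ge0.9$ and $\mathrm{Det}\le0.1$. By Theorems 3.1 and 3.7, its exponent in $n$ lies between

$$(1+\gamma)(\sqrt{2\tau}+\rho)^2\qquad\text{and}\qquad\tau(5+4\gamma)+1+2\gamma.$$

At $\tau=1/2$, the two bounds differ by $(3+\rho)/(1+\rho)-1/2$. This is less than $5/2$ at every noise level, so the lifetime is $n^{4\gamma+O(1)}$. For stateless embedders with $n^{o(1)}$ classical queries, Theorems 3.7 and 3.8 give exactly $T^{2(1+\gamma)+o(1)}$.

Table 1: Lifetime exponents in $n$ for $T=\sqrt n$, evaluated from the theorems.

| Signal-to-noise ratio $\gamma$ | Few-query embedder (exact) | Any embedder (achieved) | Any embedder (upper bound) |
|---|---|---|---|
| 1/4 | 1.25 | 2.62 | 4.5 |
| 1 | 2 | 5.83 | 7.5 |
| 4 | 5 | 17.94 | 19.5 |

The upper bound also applies to an observer who recovers latents imperfectly. Suppose that the observer sees them through $N_\alpha$ with $\alpha>\rho$. We may count that noise as part of Embed and apply Theorem 3.1 with $\rho/\alpha$.

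## 5 Discussion and Limitations

The detecting test is not claimed to be efficient. Our results therefore do not attack PRCs based on decoding assumptions. They show that a security proof for unbounded key reuse needs more than a random oracle. The same holds for any stateless, deterministic, polynomial-time oracle implemented from a secret random function, since its queries can be simulated using the table.

We assume a table of independent bits, classical signatures and latents, and constant noise. The last assumption is necessary, by the nonce construction for vanishing noise. For unrestricted embedders we determine the exponent only up to the gap in Section 4. The matching scheme is asymptotic, and we report no experiments on images.

## 6 Conclusion

With ideal hashing as the only source of security, a watermark that tolerates constant noise and has a polynomial-query key generator and extractor protects only polynomially many images per classical key. Neither superposition queries nor an unrestricted embedder changes this. Below that limit, a random table and a locality-sensitive label give unconditional undetectability for a lifetime whose exponent grows linearly with the signal-to-noise ratio.

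# Appendix

## A Proofs of the Lemmas in Section 3.3

We use hypercontractivity for the Gaussian measure and for the cube (O'Donnell, 2014, Chapters 9–11). For $u,v>0$ with $uv\ge a^2$, it states that

$$\langle f_1,N_af_2\rangle_\mu\le\|f_1\|_{1+u}\,\|f_2\|_{1+v}.\tag{6}$$

In particular, $\|N_af\|_2\le\|f\|_{1+a^2}$.

**Proof of Lemma 3.2.** Fix $(y,S)$ and defer all measurements. Let $\psi(k)$ be the final state. Let $m_j$ be the weight that the $j$-th query places on $\Delta=\Delta(k,k')$ in the run with $k'$. Replacing the oracle one query at a time, as in Bennett et al. (1997), gives

$$\|\psi(k)-\psi(k')\|\le2\sum_{j=1}^T\sqrt{m_j}\le2\Big(T^2\sum_{q\in\Delta}b_q(y,S,k')\Big)^{1/2}.$$

The acceptance probabilities differ by at most this distance, and also by at most one. Since $\min\{1,\sum_q x_q\}\le\sum_q\min\{1,x_q\}$ for nonnegative $x_q$,

$$|g(y,S,k)-g(y,S,k')|\le2\Big(\sum_{q\in\Delta}\bar b_q(y,S,k')\Big)^{1/2}.$$

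Averaging over $y\sim N_a(x)$ and applying Jensen's inequality proves (3).

For (4), fix $(K,S)$. Since $0\le\bar b_q\le1$, hypercontractivity gives

$$\mathbb E_X\,w_q^2\le(\mathbb E_\mu\bar b_q)^{2/(1+a^2)}\le(T^2p_q)^{1+\kappa}.$$

The address $q$ is absent from $H$ with probability at most $e^{-Rp_q}$. Using $x^\kappa e^{-x}\le1$ and $\sum_qp_q=1$, we obtain

$$\sum_q(T^2p_q)^{1+\kappa}e^{-Rp_q}\le T^{2+2\kappa}R^{-\kappa}.\qquad\square$$

**Proof of Lemma 3.3.** Condition on the $R$ inputs $y$ and the $R$ query indices used to sample $H$. These are independent of $K$, so the conditioning can only increase each term of $\mathcal E$.

Now $Z$ is the output of a quantum algorithm with at most $L=T_0+RT$ queries. The algorithm runs Build. For each sample it then makes at most $T-1$ queries, measures an address, and reads that cell. Let $\psi(k)$ be its final state with measurements deferred.

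The amplitudes of $\psi$ are polynomials of degree at most $L$ in the variables $(-1)^{k_q}$ (Beals et al., 2001). By Parseval's identity,

$$\sum_q\mathbb E\|\psi(K)-\psi(K^q)\|^2=4\sum_{A\subseteq[M]}|A|\,\|\widehat\psi(A)\|^2\le4L.\tag{7}$$

Fix $k_{-q}$, and let $P,P'$ be the output laws for the two values of $k_q$. By $\log x\le x-1$, the mutual information between that bit and the output is at most

$$\frac12\sum_z\frac{(P(z)-P'(z))^2}{P(z)+P'(z)}\le\sum_z\Big(\sqrt{P(z)}-\sqrt{P'(z)}\Big)^2\le\|\psi(k)-\psi(k^q)\|^2.$$

The last step is the triangle inequality on each output subspace. Average over $k_{-q}$, sum over $q$, and apply (7). $\square$

**Proof of Lemma 3.4.** For any random variable $A$ and any uniform table $K$,

$$I(A;K)\le\sum_qI(A;K_q\mid K_{-q}).\tag{8}$$

This is Han's inequality. It follows because the entropy of $K$ given $A$ is at least the sum of the entropies of the $K_q$ given $(K_{-q},A)$. In particular, $\mathcal D:=\mathcal E-I(Z;K)$ is nonnegative.

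Put $G(s)=I(W;K^{(s)}\mid Z)$ and

$$F(s)=\sum_qI\big(W;K_q^{(s)}\mid K_{-q}^{(s)},Z\big).$$

Apply (8) to $K^{(s)}$ with $A=(W,Z)$. The chain rule and the stationarity of $(K^{(s)},Z)$ give

$$I(Z;K)+G(s)\le\mathcal E+F(s),\qquad\text{that is,}\qquad G(s)-F(s)\le\mathcal D.\tag{9}$$

Next, fix values of $(W,Z)$ and write $\pi=\pi_Z$. Let $u_s$ be the conditional density of $K^{(s)}$ with respect to $\pi$. It is positive on the support of $\pi$, because $N_\alpha$ has a positive kernel.

Let $\mathbb E_q$ denote conditional expectation under $\pi$ given all coordinates except $q$. Then $\partial_su_s=\sum_q(\mathbb E_qu_s-u_s)$. By Jensen's inequality,

$$\frac{d}{ds}\mathbb E_\pi[u_s\log u_s]=\sum_q\mathbb E_\pi[(\mathbb E_qu_s-u_s)\log u_s]\le-\sum_q\mathbb E_\pi\Big[u_s\log\frac{u_s}{\mathbb E_qu_s}\Big].$$

When averaged over $(W,Z)$, the entropy on the left equals $G(s)$ and the sum on the right equals $F(s)$. Multiply by $e^s$, integrate, and then average. With (9), this gives

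$$e^tG(t)-G(0)\le\int_0^te^s\big(G(s)-F(s)\big)\,ds\le(e^t-1)\mathcal D.$$

Hence $G(t)\le e^{-t}G(0)+\mathcal D$.

Given $(K,S)$, the variables $Z$ and $W$ are independent. Therefore $G(0)\le I(W;K,S)\le QJ$, and

$$I(W;Z)=I(W;S)+I(W;Z\mid S)\le\ell+I(K;Z\mid S)\le\ell+I(K;Z).$$

Adding the two bounds yields

$$I(W;K^{(t)},Z)\le e^{-t}QJ+\ell+\mathcal E.$$

Finally, the $V_i$ are independent, so $\sum_iI(V_i;K^{(t)},Z)\le I(W;K^{(t)},Z)$. The $Q$ summands are equal, because of the uniform permutation in the preprocessing. $\square$

**Proof of Lemma 3.5.** Fix values of $(V,Z)$ and write $\pi=\pi_Z$. Now let $u_s$ be the density of $K^{(s)}$ given $(V,Z)$, with respect to $\pi$. It is again positive on the support of $\pi$.

For neighbors $k,k^q$ in that support, define

$$c(k,k^q)=\frac{\pi(k)\pi(k^q)}{\pi(k)+\pi(k^q)}.$$

All other edges have conductance zero and are omitted from the sums below. The relaxation satisfies

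$$\pi(k)\,\partial_su_s(k)=\sum_qc(k,k^q)\big(u_s(k^q)-u_s(k)\big).\tag{10}$$

Draw $K'$ from $\pi u_t$. Run a Markov chain from $K'$ as $s$ decreases from $t$ to $0$, flipping cell $q$ at rate

$$r_{s,q}(k)=\frac{c(k,k^q)\,\big(u_s(k^q)-u_s(k)\big)_+}{\pi(k)\,u_s(k)}.$$

These rates are bounded and continuous on $[0,t]$. If the current law is $\pi u_s$, then the net inflow at $k$ is

$$\sum_qc(k,k^q)\Big[\big(u_s(k)-u_s(k^q)\big)_+-\big(u_s(k^q)-u_s(k)\big)_+\Big].$$

By (10), this equals $-\pi(k)\partial_su_s(k)$. Uniqueness for the forward equation shows that the chain has law $\pi u_s$ at every time $s$. We may therefore take its endpoint to be $K$. The chain stays in the support of $\pi$, so $K'_H=K_H$.

Every cell in $\Delta(K,K')$ is flipped at least once, and the weights $\omega_q$ depend only on the starting point. Thus

$$\mathbb E\sum_{q\in\Delta(K,K')}\omega_q\le\mathbb E\int_0^t\sum_q\omega_q\,r_{s,q}\,ds,\tag{11}$$

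where the rates are evaluated along the chain. For $0\le\omega\le\lambda$ and $r\ge0$, we have

$$\omega r\le\frac{\omega^2}{4\lambda}+\lambda\min\{r,r^2\}.\tag{12}$$

For $r\le1$ this is the arithmetic–geometric mean inequality. For $r>1$ it follows from $\omega\le\lambda$.

It remains to bound the second term. On an edge where $r_{s,q}(k)>0$, the inequality $c(k,k^q)\le\pi(k)$ gives $r_{s,q}(k)\le u_s(k^q)/u_s(k)-1$. Also, $\min\{1,x\}\le\log(1+x)/\log2$ for $x\ge0$. Therefore

$$\begin{aligned}\sum_{k,q}\pi(k)u_s(k)\min\{r_{s,q},r_{s,q}^2\}&\le\frac1{\log2}\sum_{k,q}c(k,k^q)\big(u_s(k^q)-u_s(k)\big)_+\log\frac{u_s(k^q)}{u_s(k)}\\&=-\frac1{\log2}\,\frac d{ds}\mathbb E_\pi[u_s\log u_s].\end{aligned}$$

The integral over $[0,t]$ is at most $\mathbb E_\pi[u_0\log u_0]/\log2$. Its average over $(V,Z)$ is $I(V;K\mid Z)/\log2$, which is at most $J/\log2$ by (1). Substituting into (11) and (12) proves (5). $\square$

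## B Proofs of Theorem 3.1 and Corollary 3.6

**Proof of Theorem 3.1.** Choose $\alpha$ so that $\gamma'':=a^2/(1-a^2)$ lies strictly between $\gamma$ and $\gamma'$. Then $1/\kappa=1+2\gamma''$. Set

$$t=\log\frac J{\delta^2},\qquad\lambda=\frac{\delta^2}{2J},\qquad\theta=\frac{\delta^2}{1+t},\qquad R=\Big\lceil\Big(\frac{T^{2+2\kappa}}{\delta\theta\lambda}\Big)^{1/\kappa}\Big\rceil.$$

These choices give

$$RT=O\Big(T^{5+4\gamma''}\big(n\delta^{-5}\log(n/\delta)\big)^{1+2\gamma''}\Big).$$

Since $\gamma''<\gamma'$, the hypothesis with $C$ large implies $Q\ge(\ell+4T_0+4RT)/\delta^2$.

Take $K'$ from Lemma 3.5. Lemmas 3.3 and 3.4 give $I(V;K',Z)\le2\delta^2$. By Pinsker's inequality, the law of $(V,K',Z)$ is within total variation $\delta$ of the reference law $\mu\otimes\mathrm{Law}(K,Z)$.

From now on, evaluate $w_q$ at $(V,S,K')$. Define the event

$$\mathcal G=\Big\{\sum_{q\notin H}w_q^2\le\theta\lambda\Big\}.$$

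By (4) and Markov's inequality, $\mathcal G$ fails with probability at most $\delta$ under the reference law. The mean of $h$ under that law is FPR. Consequently,

$$\mathbb E\max\{h(V,S,K'),\mathbf 1_{\mathcal G^c}\}\le\mathrm{FPR}+2\delta.\tag{13}$$

On $\mathcal G$, the weights outside $H$ that exceed $\lambda$ sum to at most $\theta$. For the other weights, apply (5) with

$$\omega_q=w_q\,\mathbf 1\{\mathcal G,\ q\notin H,\ w_q\le\lambda\}.$$

Since $\Delta(K,K')$ avoids $H$, we obtain

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{q\in\Delta(K,K')}w_q\Big]\le\theta+\frac{t\theta}4+\frac{\lambda J}{\log2}\le2\delta^2.$$

By (3) and Jensen's inequality,

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,|h(V,S,K)-h(V,S,K')|\big]\le2\sqrt2\,\delta<3\delta.\tag{14}$$

Together, (13) and (14) give $\mathbb E\,h(V,S,K)\le\mathrm{FPR}+5\delta$. Combining this with (2) completes the proof. $\square$

**Proof of Corollary 3.6.** For the first claim, take $\delta$ to be the reciprocal of the security parameter in Theorem 3.1.

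For the second, instantiate the one-way function by a random length-preserving function. Each query to it costs polynomially many bit queries. Completeness and soundness of the PRC give $\mathrm{Adv}=1-o(1)$.

By the first claim, a fixed oracle-independent test has average advantage $1-o(1)$. Hence, for a set of oracles of positive measure, its advantage exceeds $1/2$ for infinitely many security parameters. A fully black-box reduction would turn this test into one fixed polynomial-query algorithm that inverts each of these oracles with non-negligible probability.

However, every polynomial-query quantum algorithm inverts a random function with exponentially small average probability, by the search lower bound of Bennett et al. (1997). By Markov's inequality and the Borel–Cantelli lemma, its success probability is negligible for almost every oracle. This is a contradiction. $\square$

## C Proof of Theorem 3.7

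Increase $\nu$ if necessary so that $\nu>\gamma$. Let $f$ be a large fixed integer, and put

$$\eta=\nu/f,\qquad D=\lceil n^\eta\rceil,\qquad Q=D^f,\qquad B=\lfloor n^{1-2\eta}\rfloor,$$

$$m=\lceil\log^2n\rceil,\qquad d=\lceil\log_2(2nBQ)\rceil.$$

For large $n$, the latent has room for $B$ blocks of $fD+m$ coordinates. Any remaining coordinates are fresh Gaussians. For every block $i$ and every label $j\in[D]^f$, the table holds a uniform matrix $A_{i,j}\in\mathbb F_2^{m\times d}$.

**Embedding.** In block $i$, draw $f$ standard Gaussian vectors in $\mathbb R^D$ and output them. Let $j$ list the position of the largest coordinate of each vector. Draw a uniform $c\in\mathbb F_2^d$. Fill the last $m$ coordinates with independent half-normal magnitudes, using the signs $(-1)^{A_{i,j}c}$.

**Extraction.** Put

$$\beta=\rho+\sqrt{(1-\rho^2)(1-3\eta)/\nu},\qquad\varepsilon=\arcsin(\rho)/\pi.$$

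Call $(i,j)$ a *candidate* if all $f$ received coordinates named by $j$ exceed $\beta\sqrt{2\log D}$. Reject if there are more than $n^{2\tau-\eta}$ candidates.

Call a candidate *valid* if, for some $c\ne0$, the signs $(-1)^{A_{i,j}c}$ agree with at least $(1+\varepsilon)m/2$ of the $m$ received signs. One validity test costs $O(md)$ queries and polynomial time.

If a valid candidate exists, quantum search finds one with probability at least $1-1/n$ using $O(n^{\tau-\eta/2}\log n)$ tests (Boyer et al., 1998). Verify the result and accept if it is valid. The total number of queries is at most $n^\tau$ for large $n$.

**Undetectability.** Condition on the Gaussian vectors and the vectors $c$ of all $Q$ images. Suppose that, for each $(i,j)$, the vectors $c$ used with it are linearly independent. Then all the signs are jointly uniform, so the signed coordinates are independent standard Gaussians.

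Labels are uniform on a set of size $Q$. A union bound over subsets whose vectors sum to zero therefore gives

$$\mathrm{Det}\le BQ\sum_{s\ge1}\binom Qs Q^{-s}2^{-d}\le(e-1)BQ\,2^{-d}\le1/n.$$

**False Positives.** For a fixed received vector and $c\ne0$, the string $A_{i,j}c$ is uniform. By Hoeffding's inequality, it passes with probability at most $e^{-m\varepsilon^2/2}$. There are polynomially many triples $(i,j,c)$, so $\mathrm{FPR}=n^{-\omega(1)}$.

**True Positives.** Each sign survives the channel independently with probability $1/2+\varepsilon$. Thus, with probability $1-o(1)$, every block has $c\ne0$ and its true signs pass the test.

The maximum of $D$ standard Gaussians is $(1+o(1))\sqrt{2\log D}$ with probability $1-o(1)$. By the Gaussian tail estimate, the true label of a block is a candidate with probability at least

$$Q^{-(\beta-\rho)^2/(1-\rho^2)-o(1)}=n^{-1+3\eta-o(1)}.$$

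These events are independent across the $B$ blocks, so at least one occurs with probability $1-o(1)$.

The expected number of candidates is at most $BQ^{1-\beta^2}$. Its exponent in $n$ is

$$1-2\eta+\nu(1-\beta^2)=\eta+\frac{\nu(1-\rho\beta)^2}{1-\rho^2}.$$

As $\eta\to0$, this tends to $\big(\sqrt{\nu(1-\rho^2)}-\rho\big)^2$, which is less than $2\tau$ by the assumptions on $\nu$. For large $f$, Markov's inequality therefore shows that the candidate limit is exceeded with probability $o(1)$. Hence $\mathrm{TPR}=1-o(1)$.

**Few Queries.** Suppose that $\nu<2\tau(1+\gamma)$. Leave $\nu$ unchanged, take $B=1$, and choose $\beta\in(0,\rho)$ with $\nu(1-\beta^2)<2\tau$. The true label is now a candidate with probability $1-o(1)$. The expected number of candidates is again below the limit by a power of $n$ when $f$ is large. The other estimates are unchanged, and the embedder reads only $md$ bits. $\square$

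## D Proof of Theorem 3.8

Fix $p\in(0,1)$. Read cells of $K$ one at a time, as long as some unread cell has conditional probability at least $p$ of being queried by an embedder run. Ties are broken by a fixed rule. In this appendix, $Z$ denotes the resulting transcript.

Each cell that we read belongs to a given run with conditional probability at least $p$. The expected number of reads is therefore at most $E/p$, and so is the entropy of $Z$. Given $Z$, the unread cells are uniform.

Couple the $Q$ latents to an exactly independent tuple, as in Section 3.2. Superadditivity of mutual information and Pinsker's inequality then give, for one latent $X$,

$$d_{\mathrm{TV}}\big(\mathrm{Law}(X,Z),\mu\otimes\mathrm{Law}(Z)\big)\le\mathrm{Det}+\sqrt{E/(2pQ)}.\tag{15}$$

Using only $(X,Z)$ and fresh randomness, choose $X^\circ\sim\mu$ independent of $Z$. It can be chosen so that $\Pr[X\ne X^\circ]$ is at most the right side of (15).

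Let $A$ be the set of cells queried in producing $X$ that are absent from $Z$. Obtain $K'$ by resampling the cells in $A$. Given $Z$, the table $K'$ is uniform on the unread cells and independent of $(X,X^\circ,A)$.

Fix $(Z,K')$ and put $a_q(x)=\Pr[q\in A\mid X^\circ=x,Z]$. With $\bar b_q$ evaluated at $K'$, we have

$$\mathbb E_\mu a_q\le p,\qquad\sum_q\mathbb E_\mu a_q\le E,\qquad\sum_q\mathbb E_\mu\bar b_q\le T^2.$$

For $\zeta\in(0,1)$, set

$$\xi=\frac{1-\zeta}{1-\zeta+\rho^2\zeta},\qquad\chi=\xi+\zeta-1>0.$$

Then $(1/\xi-1)(1/\zeta-1)=\rho^2$. By (6) and Hölder's inequality,

$$\sum_q\langle a_q,N_\rho\bar b_q\rangle_\mu\le\sum_q(\mathbb E_\mu a_q)^\xi(\mathbb E_\mu\bar b_q)^\zeta\le p^\chi E^{1-\zeta}T^{2\zeta}.$$

The tables $K$ and $K'$ differ only inside $A$, and $X^\circ$ is independent of $K'$. Applying (3) with $a=\rho$ therefore yields

$$\mathrm{Adv}\le\mathrm{Det}+\sqrt{E/(2pQ)}+2\big(p^\chi E^{1-\zeta}T^{2\zeta}\big)^{1/2}.$$

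Choose $p$ so that the last term equals $\delta/2$. The middle term is then at most $\delta/2$ whenever

$$Q\ge\frac{2E}{\delta^2}\Big(\frac{16E^{1-\zeta}T^{2\zeta}}{\delta^2}\Big)^{1/\chi}.$$

Finally, $\zeta/\chi\to1+\gamma$ as $\zeta\to0$. Fixing $\zeta$ with $\zeta/\chi\le1+\gamma'$ proves the theorem. $\square$
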